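\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sG}{\mathsf{G}}

\title{Causal order estimation for dense directed acyclic graphs\\ with non-Gaussian edge weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the causal order in a linear structural equation model with Gaussian noise of unknown variances. The graph is dense, possibly complete, and any fixed fraction of the variables may be hidden. Such a model need not satisfy a single conditional independence, and then neither faithfulness nor a minimal number of edges distinguishes one order from another. We show that the order can nevertheless be estimated, from far fewer observations than variables, if the edge weights are independent and non-Gaussian with a low-rank variance profile. Let $r$ be the order of their first nonzero cumulant beyond the variance, and let $\gamma>0$. From $p^{r/(r+1)+\gamma}$ observations of $p$ variables, a polynomial-time estimator orders all but a vanishing fraction of the pairs correctly. For $r\ge4$ the exponent is exact: there is a model in which, with $p^{r/(r+1)-\gamma}$ observations, no estimator does better than a random guess. For weights with nonzero kurtosis and no skewness the threshold is $p^{4/5}$. For Gaussian weights no sample size suffices in general.
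\end{abstract}

\section{Introduction}

Observational data from a Gaussian directed acyclic graphical (DAG) model determine the causal graph, in general, only up to Markov equivalence. In high dimensions even this much is usually obtained under sparsity. Both limits are visible in the work of van de Geer and B\"uhlmann (2013). Each of the $p!$ orders of the variables gives, by Gram--Schmidt orthogonalization, a weighted DAG that reproduces the distribution exactly. Their $\ell_0$-penalized maximum likelihood estimator compares these representations by their number of edges. If all representations are sparse and satisfy a beta-min condition, the estimator approaches one with about the minimal number of edges. To arrive at the causal representation itself, they assume equal noise variances and take $p$ small relative to the sample size $n$.

The number of edges is one feature of the empirical distribution of the weights in a representation, namely its mass at zero. This suggests asking whether the rest of that distribution carries causal information. We show that it carries enough to dispense with sparsity, faithfulness, beta-min conditions, equal variances and causal sufficiency all at once. Our assumption is instead that the weights of the causal representation are drawn independently from laws that are not Gaussian. An atom at zero is one way of not being Gaussian, but any other will do. The data remain exactly Gaussian given the weights.

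We also determine how many observations are needed. The exponent is smaller than one. So the order can be found at sample sizes where the standard error of each covariance is much larger than the weights themselves.

\subsection{Relation to other work}

High-dimensional guarantees for the PC-algorithm [Kalisch and B\"uhlmann (2007)] and for penalized scores [van de Geer and B\"uhlmann (2013), Aragam, Amini and Zhou (2019)] require sparse graphs. Methods based on conditional independence or on the sparsest permutation [Raskutti and Uhler (2018)] can orient no edge of a complete DAG with generic weights. The standard routes beyond the equivalence class are equal noise variances [Peters and B\"uhlmann (2014), Gao, Tai and Aragam (2022)] and non-Gaussian noise [Shimizu et al.\ (2006), Wang and Drton (2020)]; Ni (2026) gives a recent survey. When $n<p$, these results too need small in-degrees. Independent random weights were used by Uhler et al.\ (2013) to show that strong faithfulness often fails. Here they are the source of identifiability.

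Closest in spirit is the trace method of Janzing, Hoyer and Sch\"olkopf (2010). It infers the direction between two given high-dimensional vectors from the independence of cause and mechanism. Zscheischler, Janzing and Zhang (2011) extend it to small samples, and Entner and Hoyer (2012) order several given groups of variables. In our problem no grouping is given, and $p$ scalar variables have to be ordered. Geiger and Heckerman (2002) characterize the Wishart law by the independence of the mechanisms in every order. This identifies the obstruction that we must exclude, but says nothing about estimation from one draw of the parameters.

Reisach, Seiler and Weichwald (2021) and Reisach et al.\ (2023, 2026) show that randomly generated models can often be sorted by variances, by coefficients of determination or by numbers of relatives. These patterns depend on the parameter ranges or on the graph. O'Connor and Price (2018) use mixed fourth moments of genetic effect sizes to infer the direction between two traits. Their idea of exploiting non-Gaussian effects is related to ours, but they have genotypes that are known to precede both traits. We know of no earlier result that orders a complete Gaussian DAG with unknown noise variances from $n=o(p)$ observations, or that locates the sample size at which this becomes possible.

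Our statistic is a nonlinear version of the signed triangle count of Bubeck et al.\ (2016), and its first step is a spectral estimate in the manner of Chatterjee (2015). The lower bound uses higher-order Stein kernels, as studied by Fathi (2021), and is related to the entropic central limit theorem of Bubeck and Ganguly (2018).

\section{The setting and the estimator}

There are $N$ variables, numbered in their causal order, with
\begin{equation}\label{model}
X_j=\sum_{k<j}\beta_{kj}X_k+\epsilon_j,\qquad \beta_{kj}=\xi_{kj}/\sqrt p\qquad(j=1,\ldots,N).
\end{equation}
The $\epsilon_j\sim\mathcal N(0,\omega_j^2)$ are independent of each other and of the weights. Only the variables in a fixed set $O$ of cardinality $p$ are observed. The matrix $B=(\beta_{kj})$ is drawn once. Given $B$, we see $n$ i.i.d.\ copies of $(X_j)_{j\in O}$, with the columns of the data matrix in an unknown order. Probabilities refer to both draws.

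For an ordering $\hat\pi$ of the observed variables, let $\tau(\hat\pi)$ be the fraction of the $\binom p2$ pairs that it puts in the wrong order. A random guess has $\tau\approx1/2$. We index the variables by their true positions for the analysis. The estimator does not use these indices, and it may break ties in any way.

\subsection{The estimator}\label{estimator}

Let $H_q(x;v):=\EE(x+\mathrm i\sqrt v\,Z)^q$, with $Z\sim\mathcal N(0,1)$, be the monic Hermite polynomial with variance parameter $v$. For example, $H_3(x;v)=x^3-3vx$. The symbol $\circ$ denotes the entrywise product of matrices.

The inputs are an integer $r\ge3$ and tuning parameters $\alpha,\theta\in(0,1]$. Take $r+3$ disjoint subsamples, each of size $n_0:=p\wedge\lfloor n/(r+3)\rfloor$. Let $S^{(l)}$ be the uncentered empirical covariance matrix of subsample $l$, and put $R^{(l)}:=\sqrt p\,(S^{(l)}-\diag S^{(l)})$.

\medskip
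\emph{Step 1: second moments.} Let $\tilde V$ be a best approximation of rank $\lceil p^{1/8}\rceil$ to $R^{(r+2)}\circ R^{(r+3)}$ in Frobenius norm. Let $\hat V$ be $\tilde V$ with its entries clipped to $[0,\log p]$, and put $\hat s_j:=S^{(r+2)}_{jj}$.

\emph{Step 2: clusters.} Measure the distance between nodes $k$ and $l$ by
\[
|\hat s_k-\hat s_l|+\frac1p\sum_{i\in O}|\hat V_{ki}-\hat V_{li}|.
\]
While some unassigned node has at least $\theta p$ unassigned nodes within distance $\alpha$, itself included, make these nodes a cluster. Put $P_{jk}:=1/|\mathcal C|$ if $j\ne k$ lie in the same cluster $\mathcal C$, and $P_{jk}:=0$ otherwise.

\emph{Step 3: triangles.} For $q\le r$, let $\hat H_q$ be the matrix whose entry $(j,k)$ is obtained from $H_q(x;\hat V_{jk})$ by replacing each power $x^m$ by $R^{(1)}_{jk}\cdots R^{(m)}_{jk}$. Define
\begin{equation}\label{Tdef}
T_{ji}:=\sum_{k\in O}P_{jk}\Bigl\{\sqrt p\,(\hat H_{r-1})_{jk}\,R^{(r)}_{ki}R^{(r+1)}_{ji}-(\hat H_r)_{jk}\,\hat V_{ji}/\hat s_j\Bigr\}.
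\end{equation}

\emph{Step 4: ordering.} If $\sum_{j,i}T_{ji}<0$, replace $T$ by $-T$. Start with $U=O$. Remove from $U$ the $\lceil\sqrt\alpha\,p\rceil$ nodes $i$ with the smallest values of $\sum_{j\in U}T_{ji}$, or all nodes if fewer are left, and place them next in the ordering. Repeat until $U$ is empty. The result is $\hat\pi$.

\medskip
All four steps take polynomial time.

\subsection{Three variables as an example}\label{example}

Take three variables with unit noise variances and small i.i.d.\ symmetric weights, with variance $\sigma^2$ and fourth cumulant $\kappa\sigma^4$. Then
\[
\Sigma_{12}=\beta_{12},\qquad \Sigma_{13}=\beta_{13}+\beta_{12}\beta_{23},\qquad \Sigma_{23}=\beta_{23}+\beta_{12}\beta_{13}+\beta_{12}^2\beta_{23}.
\]
With $H=H_3(\cdot\,;\sigma^2)$ one finds, up to terms of order $\sigma^8$,
\[
\EE\,H(\Sigma_{12})\Sigma_{13}\Sigma_{23}=2\kappa\sigma^6,\qquad
\EE\,H(\Sigma_{13})\Sigma_{12}\Sigma_{23}=\EE\,H(\Sigma_{23})\Sigma_{12}\Sigma_{13}=\kappa\sigma^6 .
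\]
If $\kappa\neq0$, the moment doubles when $H$ sits on the side opposite the last variable. Each triple thus carries a weak signal, and a large model has of the order of $p^3$ triples. The second term in (\ref{Tdef}) removes the part of the moment that is present whichever variable is last. The clusters make this subtraction valid when the nodes have different scales.

\section{Conditions and main results}

We fix a constant $K\ge1$ and integers $d\ge1$ and $r\ge3$. The $q$th cumulant is denoted by $\kappa_q(\cdot)$.

\begin{condition}\label{c1}
The $\xi_{kj}$, $k<j$, are independent, with $\EE\xi_{kj}=0$ and $\EE\exp(\xi_{kj}^2/K^2)\le2$. Moreover, $1/K\le\omega_j^2\le K$ for all $j$, and $N\le Kp$.
\end{condition}

\begin{condition}\label{c2}
The variances $u_{kj}:=\Var(\xi_{kj})$ satisfy $u_{kj}=a_k^Tb_j\ge1/K$ for $k<j$, for some vectors $a_k,b_j\in\R^d$ of length at most $K$.
\end{condition}

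\begin{condition}\label{c3}
We have $\kappa_q(\xi_{kj})=0$ for $3\le q<r$ and $k<j$. Either $\kappa_r(\xi_{kj})\ge1/K$ for all $k<j$, or $\kappa_r(\xi_{kj})\le-1/K$ for all $k<j$.
\end{condition}

The weights need not be identically distributed. Their laws, the noise variances, and the number and positions of the hidden variables are all unknown.

\begin{theorem}\label{upper}
Assume Conditions \ref{c1}, \ref{c2} and \ref{c3}, and let
\[
n\ge p^{r/(r+1)+\gamma}
\]
for some $\gamma>0$. Put $c_0:=\frac13\min\{\gamma,1/(32d+32)\}$ and take $p^{-c_0}\le\theta\le\alpha^{2d+3}$. There are constants $C$ and $p_0$, depending only on $(K,d,r,\gamma)$, such that for $p\ge p_0$, with probability at least $1-1/p$,
\[
\tau(\hat\pi)\le C\alpha^{1/4}.
\]
\end{theorem}

\begin{remark}
The smallest permitted $\alpha$ gives $\tau(\hat\pi)\le Cp^{-c}$ for some $c>0$; we have not optimized $c$. The choice $\alpha=1/\log p$, $\theta=\exp(-\sqrt{\log p})$ gives $\tau(\hat\pi)\to0$ with no knowledge of $K$, $d$ or $\gamma$.
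\end{remark}

The next theorem shows that the exponent cannot be lowered, even if nothing is hidden and everything but the order is known.

\begin{theorem}\label{lower}
Let $r\ge4$. There are a constant $K=K(r)$ and, for each $p$, a model with $N=p$ satisfying Conditions \ref{c1}, \ref{c2} and \ref{c3} with $d=1$, for which the following holds. Let the columns of the data matrix be permuted uniformly at random, and let
\[
n\le p^{r/(r+1)-\gamma}
\]
for some $\gamma>0$. Then for every $a>0$,
\[
\sup_{\tilde\pi}\PP\bigl(\tau(\tilde\pi)\le1/2-a\bigr)\to0\qquad(p\to\infty),
\]
where the supremum is over all estimators.
\end{theorem}

Both theorems are proved in Section \ref{proofs}.

\section{A discussion of the conditions}

\subsection{Non-Gaussianity}

Suppose the $\xi_{kj}/\sqrt{u_{kj}}$ have a common sub-Gaussian law that does not depend on $p$. Such a law is determined by its moments. Hence Condition \ref{c3} holds, for some $r$ and $K$, if and only if this law is not Gaussian. One has $r=4$ for weights uniform on $[-1,1]$ or on $[-2,-1]\cup[1,2]$. One also has $r=4$ for Gaussian weights on a random graph with a fixed edge probability in $(0,1)$.

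The Gaussian law is a true exception. Let $\Sigma^{-1}$ be Wishart with $2p$ degrees of freedom and scale matrix $I/p$. By Bartlett's decomposition this is model (\ref{model}) with $N=p$, with independent $\omega_j^2\sim p/\chi^2_{p+j}$ and, given these, independent $\xi_{kj}\sim\mathcal N(0,\omega_j^2)$. With probability tending to one, the $\omega_j$ are such that Conditions \ref{c1} and \ref{c2} hold. But the law of $\Sigma$ is invariant under permutations, so no sample size gives any information about the order.

\subsection{The scales of the weights}

The factor $1/\sqrt p$ in (\ref{model}) is the scale at which a dense model has bounded variances while its direct effects, indirect effects and confounding are all of the same order. Condition \ref{c2} with $d=1$ already lets each node have its own strength as a cause and its own sensitivity as an effect. Larger $d$ includes block models. A bounded change of the units of measurement preserves all three conditions, with another $K$.

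Without some restriction on the scales, non-Gaussianity would mean little. For instance, given their absolute values, the weights in the Wishart example have two-point laws.

\subsection{Independence in comparison to sparsity}

If the weights have densities and $N=p$, then almost surely all $p!$ representations of the distribution are complete graphs. Each is a minimal-edge I-MAP in the sense of van de Geer and B\"uhlmann (2013), and their sparsity condition fails for $n\le p$ and large $p$. Since every order reproduces the distribution, a theorem valid for all values of $B$ is impossible. Theorem \ref{upper} is a statement about most values. By Markov's inequality, outside a set of weight matrices of probability $p^{-1/2}$, its conclusion holds with conditional probability at least $1-p^{-1/2}$.

\section{The case without hidden variables}

When all variables are observed and $n$ exceeds $p$, the estimated order yields the causal effects. Compute $\hat\pi$ from one half of the sample, with $\gamma=1/(r+1)$ and $\theta=\alpha^{2d+3}=p^{-c_0}$. On the other half, regress each variable by least squares on its predecessors in $\hat\pi$. Call the matrix of coefficients $\hat B$.

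\begin{theorem}\label{weights}
Assume Conditions \ref{c1}, \ref{c2} and \ref{c3}, with $N=p$ and $n\ge4p$. For some $c=c(d,r)>0$,
\[
\|\hat B-B\|_F^2+\|(I-\hat B)^{-1}-(I-B)^{-1}\|_F^2=\mathcal O_{\PP}\bigl(p^2/n+p^{1-c}\bigr).
\]
\end{theorem}

Since $\|B\|_F^2$ is of order $p$, the direct and the total causal effects are estimated with vanishing relative error as soon as $n/p\to\infty$. For $n\le p^{1+c}$ the rate is $p^2/n$, that of least squares with the order known. The target is the causal matrix $B$, not the representation that belongs to the selected order. The proof is in Section \ref{weightsproof}.

\section{Conclusions}

In a large dense Gaussian structural equation model, independent non-Gaussian weights determine the causal order up to a vanishing fraction of the pairs, with or without hidden variables. For $r\ge4$, the sample size needed over our class of models is $p^{r/(r+1)+o(1)}$, and it is attained in polynomial time. We have not determined the threshold for $r=3$, where we only show that the exponent is at most $3/4$, or the best rate for $\tau(\hat\pi)$ above the threshold. The estimator was designed for the asymptotic analysis, and we make no claim about its behavior for moderate $p$.

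\section{Proofs}\label{proofs}

\subsection{A brief outline of the proofs}

For Theorem \ref{upper} we show that, in all its sums over rectangles, $T$ is close to a matrix $M$ that is triangular in the causal order. Lemma \ref{moments} is the exact form of the calculation in Section \ref{example} and identifies $M$. The clusters depend on the weights, so concentration in the weights must hold uniformly over exponentially many statistics. This is Lemma \ref{concentration}. The sampling error, which produces the exponent $r/(r+1)$, is treated by Lemma \ref{sampling}. For Theorem \ref{lower} we construct one law that is within Kullback--Leibler divergence $o(p)$ of the law of the data under every order.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, $\langle G,G'\rangle:=\tr(G^TG')$ and $D_c:=\diag(c)$. The symbols $\lesssim$, $\gtrsim$, $\mathcal O$ and $C$ involve constants that depend only on $(K,d,r,\gamma)$, and $p$ is large throughout.

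We write $Y\prec y$, or $Y=\mathcal O_\prec(y)$, if $\|Y/y\|_{L^q}\le C_{q,\eta}\,p^\eta$ for all $q\ge1$ and $\eta>0$. This relation is preserved by sums, products, conditional expectations and maxima over polynomially many indices. It holds \emph{simultaneously} over a family if the supremum of the ratios is $\prec1$. An event has \emph{high probability} if its complement has probability at most $C_mp^{-m}$ for every $m$.

The standard sub-Gaussian inequalities and net arguments that we use are in Vershynin (2018). The Poincar\'e, logarithmic Sobolev and transport inequalities are in Bakry, Gentil and Ledoux (2014).

\subsection{The covariance matrix}

Let $A:=(I-B)^{-1}$ and $\Omega:=\diag(\omega_j^2)$, so that $\Sigma:=A^T\Omega A$ is the covariance matrix of all $N$ variables given $B$. Define
\[
R:=\sqrt p\,(\Sigma-\diag\Sigma),\qquad s_j:=\EE\Sigma_{jj},\qquad v_{kj}:=\EE R_{kj}^2,\qquad w_{kj}:=p\,\EE A_{kj}^2\,1\{k<j\}.
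\]
Let $\mathcal F_j$ be generated by the first $j$ columns of $B$. The leading $j\times j$ blocks of $A$ and $\Sigma$ are $\mathcal F_j$-measurable, and for $k<j$,
\begin{equation}\label{recursion}
A_{kj}=\sum_{m<j}A_{km}\beta_{mj},\qquad R_{kj}=\sum_{m<j}\Sigma_{km}\xi_{mj},\qquad \Sigma_{jj}=\omega_j^2+\sum_{m,m'<j}\beta_{mj}\Sigma_{mm'}\beta_{m'j}.
\end{equation}

\begin{lemma}\label{basic}
Assume Condition \ref{c1}. The variables $\|B\|$, $\|A\|$, $\|\Sigma\|$, $R_{kj}$, $\sqrt pA_{kj}$ $(k\ne j)$ and $\sqrt p(\Sigma_{jj}-s_j)$ have moments of every order bounded uniformly in $p,k,j$.
\end{lemma}

\begin{proof}
Apply Khintchine's inequality to (\ref{recursion}), given $\mathcal F_{j-1}$. For $q\ge2$ this gives
\[
\|A_{kj}\|_{L^q}^2\le\frac{C_q}p\Bigl(1+\sum_{k<m<j}\|A_{km}\|_{L^q}^2\Bigr).
\]
The claim for $A_{kj}$ follows from Gronwall's inequality. In particular, $\|A\|_F/\sqrt p$ has bounded moments.

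An $m\times m$ submatrix of $\sqrt pB$ has norm at most $C(\sqrt m+x)$ with probability at least $1-2e^{-x^2}$. This gives the claim for $\|B\|$. Cut $\{1,\ldots,N\}$ into $L$ intervals of nearly equal length, and write $B=B_1+B_2$, where $B_1$ is the block-diagonal part. For a large constant $L$, we have $\|B_1\|\le1/2$ and $\|B_2\|\le C$ outside an event whose probability is exponentially small in $p$. Outside that event,
\[
A=\sum_{l<L}\bigl((I-B_1)^{-1}B_2\bigr)^l(I-B_1)^{-1}
\]
has bounded norm. On the event we use the Cauchy--Schwarz inequality and the bound for $\|A\|_F$. This proves the claims for $\|A\|$ and $\|\Sigma\|$, and Khintchine's inequality then gives the one for $R_{kj}$.

Finally, by the Hanson--Wright inequality, $\Sigma_{jj}-s_j-p^{-1}\sum_{m<j}u_{mj}(\Sigma_{mm}-s_m)$ has $L^q$-norm at most $C_qp^{-1/2}$. Apply Gronwall's inequality once more.
\end{proof}

In particular, $s_j$, $v_{kj}$ and $w_{kj}$ are bounded, and $s_j\ge1/K$. The entry $A_{kj}$ is a sum over directed paths, and the products of weights along distinct paths are orthogonal in $L^2$. So $w_{kj}\ge u_{kj}\ge1/K$ for $k<j$.

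Put $D:=2d+2$ and $\dist(k,l):=|s_k-s_l|+p^{-1}\sum_{i\in O}|v_{ki}-v_{li}|$.

\begin{lemma}\label{cells}
Assume Conditions \ref{c1} and \ref{c2}. For every $x\in(0,1]$, the nodes can be split into at most $Cx^{-D}$ cells of diameter at most $x$ for $\dist$.
\end{lemma}

\begin{proof}
The points $(k/p,s_k,a_k,b_k)$ lie in a bounded subset of $\R^D$. Cover it by cubes of side $x$. It suffices to show that $\dist(k,l)\lesssim x$ when $k<l$ belong to one cube, and then to rescale $x$. Note that $x\ge1/p$ in this case. By (\ref{recursion}), for $k<j$,
\begin{equation}\label{vrec}
v_{kj}=\sum_{m<j}u_{mj}\EE\Sigma_{km}^2=u_{kj}s_k^2+\frac1p\sum_{m<j}u_{mj}v_{km}+\mathcal O(1/p).
\end{equation}
Let $z_j:=|v_{kj}-v_{lj}|$. For $j<k$, the first form gives
\[
z_j\le\sum_{m<k}|u_{mk}-u_{ml}|\,\EE\Sigma_{jm}^2+\sum_{k\le m<l}u_{ml}\,\EE\Sigma_{jm}^2\lesssim x.
\]
There are at most $2xp$ indices $j\in[k,l]$, and for these $z_j\lesssim1$. For $j>l$, the second form now gives $z_j\lesssim x+p^{-1}\sum_{l<m<j}z_m$. So $z_j\lesssim x$ by Gronwall's inequality.
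\end{proof}

\subsection{Uniform concentration in the weights}

Let $\xi'$ be an independent copy of $\xi=(\xi_{ab})_{a<b}$. Let $\xi^{ab}$ be $\xi$ with the coordinate $\xi_{ab}$ replaced by $\xi'_{ab}$.

\begin{lemma}\label{pisier}
Let $f_1,\ldots,f_L$ be polynomials in $\xi$. If $\max_l\sum_{a<b}(f_l(\xi^{ab})-f_l(\xi))^2\prec y^2$ for a deterministic $y$, then $\max_l|f_l-\EE f_l|\prec y\sqrt{\log 2L}$.
\end{lemma}

\begin{proof}
We use the following inequality of Pisier (1986). Let $g$ map $\{-1,1\}^m$, $m\ge2$, into a normed space. Let $\sigma,\sigma'$ be independent and uniform on the cube, and let $\sigma^{e}$ be $\sigma$ with coordinate $e$ flipped. Then, for $q\ge1$ and a universal $C$,
\[
\|g(\sigma)-\EE g(\sigma)\|_{L^q}\le C\log m\,\Bigl\|\sum_e\sigma'_e\bigl(g(\sigma^e)-g(\sigma)\bigr)\Bigr\|_{L^q}.
\]
Let $\xi_\sigma$ take each coordinate from $\xi$ or from $\xi'$ according to the sign in $\sigma$. Given $(\xi,\xi')$, apply the inequality to $g(\sigma):=(f_l(\xi_\sigma))_{l}$ with the maximum norm. For each $\sigma$, the pair $(\xi_\sigma,\xi_{-\sigma})$ has the law of $(\xi,\xi')$. Therefore
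\[
\bigl\|\max_l|f_l-\EE f_l|\bigr\|_{L^q}\le\|g(\sigma)-g(-\sigma)\|_{L^q}\lesssim\log p\,\Bigl\|\max_l\Bigl|\sum_{a<b}\sigma'_{ab}\bigl(f_l(\xi^{ab})-f_l(\xi)\bigr)\Bigr|\Bigr\|_{L^q}.
\]
Hoeffding's inequality in $\sigma'$ and a union bound finish the proof.
\end{proof}

An \emph{array} is a family $\psi=(\psi_{kj})$ of polynomials of degree at most $r$ with coefficients in $[-1,1]$. We write $\psi(R)$ for the matrix with entries $\psi_{kj}(R_{kj})$.

\begin{lemma}\label{concentration}
Assume Condition \ref{c1}. Consider $L$ deterministic triples $(\psi,G,c)$, where $\psi$ is an array, $\|G\|_F\le1$ and $c\in[-1,1]^N$. Simultaneously over these,
\begin{align}
\langle G,\psi(R)\rangle-\EE\langle G,\psi(R)\rangle&\prec\sqrt{\log2L},\label{conc1}\\
\langle\psi(R),RD_cR\rangle-\EE\langle\psi(R),RD_cR\rangle&\prec p^{3/2}\sqrt{\log2L}.\label{conc2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta=\Delta^{ab}:=R(\xi^{ab})-R(\xi)$ and $t:=(\xi'_{ab}-\xi_{ab})/\sqrt p$. Since $A_{ba}=0$, the replacement turns $A$ into $A(I+te_ae_b^TA)$. It therefore adds to $\Sigma$ the matrix
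\[
t\,(\Sigma e_ae_b^TA+A^Te_be_a^T\Sigma)+t^2\Sigma_{aa}A^Te_be_b^TA.
\]
For $G$ with zero diagonal we obtain
\[
\langle G,\Delta^{ab}\rangle=\sqrt p\,t\,\bigl(\Sigma(G+G^T)A^T\bigr)_{ab}+\sqrt p\,t^2\Sigma_{aa}(AGA^T)_{bb}.
\]
Since $t\prec p^{-1/2}$ and $\Delta$ has zero diagonal, Lemma \ref{basic} yields
\begin{equation}\label{frame}
\max_{a<b}\|\Delta^{ab}\|_F\prec1,\qquad \sup_{\|G\|_F\le1}\sum_{a<b}\langle G,\Delta^{ab}\rangle^2\prec1.
\end{equation}
In particular, $\max_{k,j}\sum_{a<b}(\Delta^{ab}_{kj})^2\prec1$.

Put $\tilde\Delta:=\psi(R+\Delta)-\psi(R)$. Simultaneously over all arrays, $\tilde\Delta_{kj}=\psi'_{kj}(R_{kj})\Delta_{kj}+\mathcal O_\prec(\Delta_{kj}^2)$ and $\psi_{kj}'(R_{kj})\prec1$. Moreover,
\[
\Bigl(\sum_{k,j}|G_{kj}|\Delta_{kj}^2\Bigr)^2\le\|\Delta\|_F^2\sum_{k,j}G_{kj}^2\Delta_{kj}^2.
\]
Hence (\ref{frame}) also holds for $\tilde\Delta$, simultaneously over all arrays. Now (\ref{conc1}) follows from Lemma \ref{pisier}.

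The increment of $\langle\psi(R),RD_cR\rangle$ is
\[
\langle\tilde\Delta,RD_cR\rangle+\langle\psi(R),\Delta D_cR+RD_c\Delta\rangle+\langle\psi(R),\Delta D_c\Delta\rangle+\langle\tilde\Delta,\Delta D_cR+RD_c\Delta+\Delta D_c\Delta\rangle.
\]
We claim that for each of the four terms the sum of the squares over $a<b$ is $\prec p^3$. We have $\|R\|\prec\sqrt p$, $\|R\|_F\prec p$ and $\|\psi(R)\|_F\prec p$. The first two terms are thus covered by (\ref{frame}) with $\|G\|_F\prec p^{3/2}$. The third is at most $\|\psi(R)\Delta\|_F\|\Delta\|_F$. Applying (\ref{frame}) to each entry of $\psi(R)\Delta$ gives
\[
\sum_{a<b}\|\psi(R)\Delta^{ab}\|_F^2\prec N\|\psi(R)\|_F^2\prec p^3.
\]
The fourth term is $\prec\sqrt p$, and there are fewer than $N^2$ pairs $(a,b)$. Lemma \ref{pisier} gives (\ref{conc2}).
\end{proof}

\subsection{The triangle moments}

For $k<j$ put $\bar\kappa_{kj}=\bar\kappa_{jk}:=\kappa_r(\xi_{kj})s_k^r$.

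\begin{lemma}\label{moments}
Assume Conditions \ref{c1} and \ref{c3}. Let $k<j$, $v\in[0,\log p]$ and $c\in[-1,1]^N$, and put $e:=|v-v_{kj}|+p^{-1/2}$. Uniformly in these,
\begin{align}
\EE H_r(R_{kj};v)&=\bar\kappa_{kj}+\mathcal O_\prec(e),\label{mom1}\\
\frac1{\sqrt p}\,\EE\bigl[H_{r-1}(R_{kj};v)\,(RD_cR)_{kj}\bigr]&=\frac{\bar\kappa_{kj}}p\sum_ic_i\Bigl(\frac{v_{ki}}{s_k}+s_jw_{ji}\Bigr)+\mathcal O_\prec(e).\label{mom2}
\end{align}
\end{lemma}

\begin{proof}
Write $H:=H_{r-1}(\cdot\,;v)$, and write $\EE'$ for the expectation given $\mathcal F_{j-1}$. By (\ref{recursion}) and Condition \ref{c3}, the first $r-1$ conditional moments of $R_{kj}$ are those of $\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=u_{kj}\Sigma_{kk}^2+\frac1p\sum_{m<j}u_{mj}R_{km}^2 .
\]
Lemma \ref{basic} and (\ref{conc1}) give $\sigma^2-v_{kj}\prec p^{-1/2}$. Since $H'=(r-1)H_{r-2}(\cdot\,;v)$, the quantity $\EE'H'(R_{kj})$ is zero for odd $r$, and a constant times $(\sigma^2-v)^{r/2-1}$ for even $r$. In both cases $\EE'H'(R_{kj})\prec e$.

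For a polynomial $g$ and a centered variable $\zeta$ one has the identity $\EE\zeta g(\zeta)=\sum_{q\ge1}\kappa_{q+1}(\zeta)\EE g^{(q)}(\zeta)/q!$. Let $y$ be an $\mathcal F_{j-1}$-measurable vector with $|y|\prec1$, and let $Y:=\sum_{m<j}y_m\xi_{mj}$. Apply the identity to each $\xi_{mj}$. Only $q=1$ and $q=r-1$ contribute, so
\[
\EE'[H(R_{kj})Y]=\EE'H'(R_{kj})\sum_{m<j}y_mu_{mj}\Sigma_{km}+\sum_{m<j}y_m\kappa_r(\xi_{mj})\Sigma_{km}^{r-1}.
\]
The first term is $\prec e$. In the second, the indices $m\ne k$ contribute $\prec(p\cdot p^{-(r-1)})^{1/2}\le p^{-1/2}$, by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{key}
\EE'[H(R_{kj})Y]=y_k\,\bar\kappa_{kj}/s_k+\mathcal O_\prec(e).
\end{equation}
The choice $y_m=\Sigma_{km}$ gives $\EE[H(R_{kj})R_{kj}]=\bar\kappa_{kj}+\mathcal O_\prec(e)$. Since $H_r(x;v)=xH(x)-vH'(x)$, this proves (\ref{mom1}).

For (\ref{mom2}) we may assume $c_k=c_j=0$. This leaves the left side unchanged and changes the right side by $\mathcal O(1/p)$. For $m\le j<i$, let $A^{(j)}_{mi}$ be the sum of the weight products over the directed paths from $m$ to $i$ whose other nodes all exceed $j$. Then $\Sigma_{li}=\sum_{m\le j}\Sigma_{lm}A^{(j)}_{mi}$ for $l\le j$.

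The $A^{(j)}_{mi}$ are independent of $\mathcal F_j$ and orthogonal for distinct $m$, and $A^{(j)}_{ji}=A_{ji}$. They have second moments $\mathcal O(1/p)$, by Lemma \ref{basic} applied with the first $j$ columns of $B$ set to zero. Consequently, for $l\in\{k,j\}$,
\begin{equation}\label{future}
\EE\Bigl[\sum_ic_i\Sigma_{ki}\Sigma_{li}\Bigm|\mathcal F_j\Bigr]=\sum_{m\le j}\bar c_m\Sigma_{km}\Sigma_{lm},\qquad \bar c_m:=c_m+\sum_{i>j}c_i\,\EE\bigl(A^{(j)}_{mi}\bigr)^2.
\end{equation}
The $\bar c_m$ are bounded and deterministic, and $\bar c_j=p^{-1}\sum_ic_iw_{ji}$.

By (\ref{future}) with $l=j$, the left side of (\ref{mom2}) equals
\[
\EE[H(R_{kj})Y]+\bar c_j\,\EE[H(R_{kj})R_{kj}\Sigma_{jj}],\qquad Y:=\sum_{m<j}\bar c_m\Sigma_{km}R_{mj}.
\]
The second term is $\bar c_js_j\bar\kappa_{kj}+\mathcal O_\prec(e)$. By (\ref{recursion}), $Y$ has the form required in (\ref{key}), with $y_l=\sum_{m<j}\bar c_m\Sigma_{km}\Sigma_{ml}$ and hence $|y|\lesssim\|\Sigma\|^2$. Finally, (\ref{future}) with $l=k$ shows that $\EE y_k=p^{-1}\sum_ic_iv_{ki}+\mathcal O(1/p)$.
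\end{proof}

\subsection{The sampling errors and the clusters}

In this subsection and the next we assume the hypotheses of Theorem \ref{upper} and restrict all matrices to $O\times O$. Put $\lambda:=\sqrt{p/n_0}\ge1$. The assumption on $n$ gives
\begin{equation}\label{lambda}
\lambda\lesssim p^{1/8},\qquad \lambda^{r+1}/\sqrt p\lesssim p^{-3c_0}.
\end{equation}
Call a quantity \emph{negligible} if, for each $\eta>0$, it is at most $p^{\eta-2c_0}$ with high probability. A quantity that is $\prec p^{-3c_0}/\theta$ is negligible. A negligible quantity is at most $\alpha$ with high probability. We write $\bar H_q$ for the matrix with entries $H_q(R_{jk};\hat V_{jk})$.

\begin{lemma}\label{sampling}
Let $G$ be a function of $B$ and of the subsamples other than the $l$th. Then
\begin{equation}\label{samp0}
\langle G,R^{(l)}-R\rangle\prec\lambda\|G\|_F .
\end{equation}
Simultaneously over $e^{Cp}$ such matrices,
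\begin{equation}\label{samp1}
\langle G,R^{(l)}-R\rangle\prec\sqrt p\,\bigl(\lambda\|G\|_F+\lambda^2\|G\|\bigr)\le2\sqrt p\,\lambda^2\|G\|_F.
\end{equation}
Hence $R^{(l)}_{jk}\prec\lambda$ and $\|R^{(l)}\|\prec\sqrt p\lambda^2$. For $q\le r$, simultaneously over $e^{Cp}$ matrices $G$ that do not depend on subsamples $1,\ldots,q$,
\begin{equation}\label{samp2}
\langle G,\hat H_q-\bar H_q\rangle\prec\sqrt p\,\lambda^{q+1}\|G\|_F.
\end{equation}
\end{lemma}

\begin{proof}
Deleting the diagonal of $G$ at most doubles its two norms. By Bernstein's inequality for Gaussian quadratic forms, with conditional probability at least $1-2e^{-x}$,
\[
|\langle G,S^{(l)}-\Sigma\rangle|\lesssim\|\Sigma\|\bigl(\|G\|_F\sqrt{x/n_0}+\|G\|\,x/n_0\bigr).
\]
This gives (\ref{samp0}) and, after a union bound, (\ref{samp1}). The bound on the operator norm follows by taking $G=yz^T$, with $y,z$ in a $1/4$-net of the unit sphere. For (\ref{samp2}), replace the factors of $R^{(1)}\circ\cdots\circ R^{(m)}$ by $R$ one at a time. At each step absorb the other factors and the power of $\hat V$ into $G$, which costs a factor $\prec\lambda^{m-1}$, and use (\ref{samp1}).
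\end{proof}

\begin{lemma}\label{clusters}
Let $\mathrm{err}_j:=|\hat s_j-s_j|+p^{-1}\sum_{i\in O}|\hat V_{ji}-v_{ji}|$. Then $p^{-1}\sum_j\mathrm{err}_j\prec p^{-3c_0}$. With high probability, at most $C\alpha p$ nodes belong to no cluster, and
\begin{equation}\label{within}
\frac1p\sum_{j,k}P_{jk}\dist(j,k)\lesssim\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Let $V:=(v_{jk})$ and $Q:=R^{(r+2)}\circ R^{(r+3)}$. Use a net of the sphere, once with the argument for (\ref{samp2}) and once with (\ref{conc1}). This gives
\[
\|Q-V\|\le\|Q-R\circ R\|+\|R\circ R-V\|\prec\sqrt p\,\lambda^3+\sqrt p\lesssim p^{7/8}.
\]
Let $m:=\lceil p^{1/8}\rceil$. Take $x\asymp m^{-1/D}$ in Lemma \ref{cells}, so that there are at most $m$ cells, and replace each row of $V$ by a fixed row from its cell. The result $V_0$ has rank at most $m$, and $\|V_0-V\|_F^2\lesssim p^{2-1/(8D)}$. From $\|Q-\tilde V\|_F\le\|Q-V_0\|_F$ we get
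\[
\|\tilde V-V\|_F^2\le\|V_0-V\|_F^2+2\sqrt{2m}\,\|Q-V\|\,\|\tilde V-V_0\|_F .
\]
It follows that $\|\tilde V-V\|_F^2\lesssim\|V_0-V\|_F^2+m\|Q-V\|^2\prec p^{2-1/(8D)}$. Clipping does not increase the error. Also $\hat s_j-s_j\prec n_0^{-1/2}$. Since $3c_0\le1/(16D)$, the first claim follows.

Call $j$ good if $\mathrm{err}_j\le\alpha/4$. The fraction of nodes that are not good is negligible. Two good nodes in one cell of diameter $\alpha/2$ have estimated distance at most $\alpha$. So when Step 2 stops, each such cell contains fewer than $\theta p$ good unassigned nodes. Their total number is $\lesssim\alpha^{-D}\theta p\le\alpha p$.

Finally, $P_{jk}>0$ implies $\dist(j,k)\le2\alpha+\mathrm{err}_j+\mathrm{err}_k$, and $P$ is symmetric with row sums at most one. This gives (\ref{within}).
\end{proof}

\subsection{Collecting the results}

Define
\[
M_{ji}:=\sum_kP_{jk}\,\bar\kappa_{jk}\,s_{j\vee k}\,w_{j\vee k,i}.
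\]

\begin{lemma}\label{cut}
For $T$ as in (\ref{Tdef}), with high probability,
\[
\max_{b,c\in\{0,1\}^O}|b^T(T-M)c|\lesssim\alpha p^2 .
\]
\end{lemma}

\begin{proof}
All bounds below are simultaneous in $b$ and $c$. Put $\hat\Psi:=pD_b(P\circ\hat H_{r-1})$ and $\Psi:=pD_b(P\circ\bar H_{r-1})$. Since $pP_{jk}\le1/\theta$, their entries are $\prec\lambda^{r-1}/\theta$ and $\prec1/\theta$, respectively. The first term in (\ref{Tdef}) contributes to $p^{-2}b^TTc$ the amount
\[
p^{-5/2}\bigl\langle\hat\Psi R^{(r)}D_c,\,R^{(r+1)}\bigr\rangle .
\]

\emph{Removing the sampling error.} We make three replacements.

First we replace $R^{(r+1)}$ by $R$. Here $G=\hat\Psi R^{(r)}D_c$, whose norms are largest when $b$ and $c$ are all ones. We have $\|\hat\Psi R\|_F\prec\lambda^{r-1}p^{3/2}/\theta$. By (\ref{samp0}), each entry of $\hat\Psi(R^{(r)}-R)$ is $\prec\lambda^r\sqrt p/\theta$. Hence $\|G\|_F\prec\lambda^rp^{3/2}/\theta$. By (\ref{samp2}), a net argument and (\ref{lambda}),
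\[
\|\hat\Psi\|\le\|\Psi\|_F+\|\hat\Psi-\Psi\|\prec(p+\sqrt p\,\lambda^r)/\theta\lesssim p/\theta,
\]
so $\|G\|\prec\lambda^2p^{3/2}/\theta$. By (\ref{samp1}), the replacement costs $\prec(\lambda^{r+1}+\lambda^4)/(\theta\sqrt p)$.

Next we replace $R^{(r)}$ by $R$. Here $G=\hat\Psi^TRD_c$ has $\|G\|_F\prec\lambda^{r-1}p^{3/2}/\theta$. By the second bound in (\ref{samp1}), the cost is $\prec\lambda^{r+1}/(\theta\sqrt p)$.

Last we replace $\hat\Psi$ by $\Psi$. Here $G=(pD_bP)\circ(RD_cR)$ has $\|G\|_F\prec p^{3/2}/\theta$. By (\ref{samp2}), the cost is $\prec\lambda^r/(\theta\sqrt p)$.

All three costs are negligible by (\ref{lambda}). We are left with $p^{-5/2}\langle\Psi,RD_cR\rangle$.

\emph{Averaging over the weights.} The matrix $P$ takes at most $(p+1)^p$ values. With high probability $\|\tilde V\|_F\le p^2$. The matrices of rank at most $\lceil p^{1/8}\rceil$ in this ball have a $p^{-2}$-net of cardinality $\exp(Cp^{9/8}\log p)$. Moving $\tilde V$ to the net changes the statistic and its expectation negligibly.

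We can therefore apply (\ref{conc2}), with $\log L\prec p^{9/8}$, after scaling the coefficients by $\theta/(C\log^rp)$. Up to the negligible error $\mathcal O_\prec(p^{-7/16}/\theta)$, the statistic equals its expectation computed with $(P,\hat V)$ held fixed. By (\ref{mom2}), this expectation is
\[
\frac1{p^2}\sum_{j,i}b_jc_i\sum_kP_{jk}\bar\kappa_{jk}\Bigl(\frac{v_{j\wedge k,i}}{s_{j\wedge k}}+s_{j\vee k}w_{j\vee k,i}\Bigr)
+\mathcal O_\prec\Bigl(\frac1{\theta p}\sum_j\mathrm{err}_j+\frac1{\sqrt p}\Bigr).
\]
The remainder is negligible by Lemma \ref{clusters}. By (\ref{within}), replacing the index $j\wedge k$ by $j$ costs $\mathcal O(\alpha)$. With $m_j:=\sum_kP_{jk}\bar\kappa_{jk}$, the first term in (\ref{Tdef}) therefore contributes
\begin{equation}\label{first}
\frac1{p^2}\sum_{j,i}b_jc_i\bigl(m_jv_{ji}/s_j+M_{ji}\bigr)+\mathcal O(\alpha).
\end{equation}

\emph{The second term.} Let $\hat m_j:=\sum_kP_{jk}(\hat H_r)_{jk}$. Then
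\[
\frac1p\sum_j|\hat m_j-m_j|=\max_{\sigma\in\{-1,1\}^O}\frac1p\langle D_\sigma P,\hat H_r-\bar\kappa\rangle,\qquad\|D_\sigma P\|_F\le1/\theta.
\]
By (\ref{samp2}), replacing $\hat H_r$ by $\bar H_r$ costs $\prec\lambda^{r+1}/(\theta\sqrt p)$. By (\ref{conc1}) and the same net, passing to the expectation with $(P,\hat V)$ fixed costs $\prec p^{-7/16}/\theta$. By (\ref{mom1}) and Lemma \ref{clusters}, that expectation is negligible. So $p^{-1}\sum_j|\hat m_j-m_j|$ is negligible.

We have $|m_j|\lesssim1$, $\hat V_{ji}\le\log p$ and, with high probability, $\min_j\hat s_j\ge1/(2K)$. Hence $p^{-2}\sum_{j,i}|\hat m_j\hat V_{ji}/\hat s_j-m_jv_{ji}/s_j|$ is negligible as well. Subtracting from (\ref{first}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We work on the events of Lemmas \ref{clusters} and \ref{cut}. Since $\tau\le1$, we may assume that $\alpha$ is below a small constant. Suppose that the cumulants in Condition \ref{c3} are positive. Otherwise the same argument applies to $-M$ and $-T$.

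Let $q_j:=\sum_{k<j}P_{jk}$. Then
\[
0\le M_{ji}\lesssim1,\qquad M_{ji}=0\ \text{ for } i\le j,\qquad M_{ji}\gtrsim q_j\ \text{ for } i>j.
\]
In a cluster $\mathcal C$, at most $x|\mathcal C|+1$ nodes have $q_j<x$. There are at most $1/\theta\le\alpha p$ clusters. Counting also the unassigned nodes, we find
\begin{equation}\label{few}
\#\{j:q_j<x\}\le(x+C\alpha)p .
\end{equation}
Taking $x=1/2$ shows that $\sum_{j,i}M_{ji}\gtrsim p^2$. So Step 4 chooses the correct sign.

Write $M(U,I):=\sum_{j\in U,i\in I}M_{ji}$, and similarly for $T$. Consider a round in which the set $I$ is removed from $U$. Let $I^*$ consist of the $|I|$ nodes of $U$ that come first in the causal order. By construction $T(U,I)\le T(U,I^*)$. Also $M(U,I^*)=M(I^*,I^*)\lesssim\alpha p^2$. Lemma \ref{cut} gives $M(U,I)\lesssim\alpha p^2$.

If $j<i$ but $i$ is placed before $j$, then $j$ is still in $U$ in the round in which $i$ is removed. There are $\mathcal O(\alpha^{-1/2})$ rounds. So the sum of $M_{ji}$ over all wrongly ordered pairs is $\lesssim\sqrt\alpha\,p^2$. With (\ref{few}) this yields
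\[
\tau(\hat\pi)\lesssim x+\alpha+\sqrt\alpha/x .
\]
Take $x=\alpha^{1/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

More data can only help, so we may assume $\gamma<1/20$ and $n=\lfloor p^{r/(r+1)-\gamma}\rfloor\ge p^{3/4}$. Put $\delta:=n/p$. Then
\[
p\delta^4\ge1,\qquad n^{-1/2}\le\delta,
\]
and both $\delta$ and $p\delta^{r+1}$ tend to zero as powers of $p$.

\subsubsection{The model and the reference laws}

Index the variables by their number $t\in\{0,\ldots,p-1\}$ of predecessors. Let $\phi$ be the standard normal density, and let $\chi$ be a smooth probability density supported in $[-1,1]$. Put
\[
\omega_t^2:=\frac p{p+t},\qquad \varkappa_t:=\varkappa\,\omega_t^{-r},\qquad f_t:=\phi+\frac{(-1)^r\varkappa_t}{r!}\chi^{(r)}.
\]
Here $\varkappa>0$ is a constant so small that $1/2\le f_t/\phi\le2$ for all $t$. The density $f_t$ has the same first $r-1$ moments as $\phi$, and its $r$th cumulant is $\varkappa_t$. Being a bounded perturbation of $\phi$, it is sub-Gaussian and satisfies a Poincar\'e inequality with a universal constant.

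Let the rescaled weights into variable $t$ be $\xi_{kt}=\omega_t\zeta_{kt}$, with independent $\zeta_{kt}\sim f_t$. Then $u_{kt}=\omega_t^2\in(1/2,1]$ and $\kappa_r(\xi_{kt})=\varkappa$. So the three conditions hold with $d=1$.

Let $\sP_\pi$ be the law of the data matrix $X$, with columns $x_k\in\R^n$, when the causal order is $\pi$. For a set $J$ of $t$ columns define
\[
U_J:=I_n+\frac1p\sum_{k\in J}x_kx_k^T,\qquad W_J:=\omega_t^2U_J .
\]
Let $\sP_J$ be the law, with these columns held fixed, of
\[
x=\omega_t\Bigl(p^{-1/2}\sum_{k\in J}\zeta_kx_k+z\Bigr),\qquad \zeta_k\sim f_t,\quad z\sim\mathcal N(0,I_n),
\]
where all the $\zeta_k$ and $z$ are independent. Then $\sP_\pi$ is obtained by drawing the columns in the order $\pi$, each from $\sP_J$ with $J$ the set of its predecessors.

We compare $\sP_J$ with $\sG_J:=\mathcal N(0,W_J)$ and with a tilt of $\sG_J$. Fix a smooth function that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $h(u)$ be $H_r(u;1+\delta)$ times this function of $u/\log p$. Put $\vartheta:=\varkappa\delta^{r/2}/r!$ and
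\[
F_J(x):=\vartheta\sum_{k\in J}h\bigl(x_k^Tx/\sqrt n\bigr),\qquad L_J:=\log\int e^{F_J}\,d\sG_J,\qquad d\sQ_J:=e^{F_J-L_J}\,d\sG_J.
\]
Define $\sG_\pi$ and $\sQ_\pi$ from $\sG_J$ and $\sQ_J$ in the way that $\sP_\pi$ arises from $\sP_J$. The sum of the tilts $F_J$ along an order is a sum over all pairs of columns, so it is the same for every order. We will show that $\sQ_\pi$ is close to $\sP_\pi$, and that its other ingredients hardly depend on $\pi$.

\subsubsection{Typical columns}

\begin{lemma}\label{typical}
Let $\Gamma_{kl}:=x_k^TW_Jx_l/n$ for $k,l\in J$. Under $\sP_\pi$, uniformly in $\pi$ and in the fixed set $J$,
\[
\frac{x_k^Tx_l}n-1\{k=l\}\prec\frac1{\sqrt n},\qquad \|W_J-I\|\prec\sqrt\delta,\qquad\Gamma_{kk}-1-\delta\prec\frac1{\sqrt n},\qquad\sum_{k\ne l}\Gamma_{kl}^4\prec p\delta .
\]
\end{lemma}

\begin{proof}
By (\ref{recursion}) and induction, $s_j=1$ for all $j$. By (\ref{vrec}), for $k<t$,
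\[
v_{kt}-1=\frac1{p+t}\sum_{m<t,\,m\ne k}(v_{km}-1)+\mathcal O(1/p).
\]
Since $t/(p+t)\le1/2$, it follows that $v_{kl}=1+\mathcal O(1/p)$ for all $k\ne l$.

The first claim follows from Lemma \ref{basic} and Bernstein's inequality. Let $t=|J|$, and let $\Pi$ be the coordinate projection on $J$. Given $B$, for a unit vector $u\in\R^n$ we have $X^Tu\sim\mathcal N(0,\Sigma)$. Bernstein's inequality and a net give $\|X\Pi X^T-\tr(\Pi\Sigma)I\|\prec\sqrt{np}$. Also $\tr(\Pi\Sigma)-t\prec\sqrt p$. This proves the second claim, and it shows that $\|X\|\prec\sqrt p$.

With $S:=X^TX/n$ we have $\Gamma_{kl}=\omega_t^2(S+\delta S\Pi S)_{kl}$, and
\[
\EE[S\Pi S\mid B]=(1+1/n)\,\Sigma\Pi\Sigma+\tr(\Pi\Sigma)\,\Sigma/n.
\]
The gradient in $X$ of $(S\Pi S)_{kl}=x_k^TX\Pi X^Tx_l/n^2$ has norm $\prec pn^{-3/2}=n^{-1/2}/\delta$. By the Gaussian Poincar\'e inequality in $L^q$, applied given $B$,
\[
\Gamma_{kl}=1\{k=l\}+\omega_t^2\delta\,(\Sigma\Pi\Sigma)_{kl}+\mathcal O_\prec(n^{-1/2}).
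\]
By (\ref{conc1}), $(\Sigma\Pi\Sigma)_{kk}=\Sigma_{kk}^2+p^{-1}\sum_{m\in J}R_{km}^2=1+t/p+\mathcal O_\prec(p^{-1/2})$. This gives the third claim. Since $\|\Sigma\Pi\Sigma\|\prec1$, we also get $\sum_{k\ne l}\Gamma_{kl}^4\prec p\delta^4+p^2/n^2\lesssim p\delta$.
\end{proof}

\subsubsection{One column}

\begin{lemma}\label{column}
Under $\sP_\pi$, uniformly in $\pi$ and in the fixed set $J$,
\[
\KL(\sP_J\|\sG_J)\prec p\delta^r,\qquad \KL(\sP_J\|\sQ_J)\prec p\delta^{r+1},\qquad L_J-\tfrac12r!\,\vartheta^2|J|\prec p\delta^{r+1}+\delta .
\]
\end{lemma}

\begin{proof}
All three quantities are always $\mathcal O(p^2)$. Indeed, $\KL(\sP_J\|\sG_J)\le p\log2$ by data processing, and $\|F_J\|_\infty\lesssim p\log^rp$. So we may fix a small $\eta>0$ and fix columns for which the bounds of Lemma \ref{typical} hold with an extra factor $p^\eta$. Within this proof, $a\lessapprox b$ means $a\lesssim p^{C\eta}b$. We drop the subscript $J$ and put $t=|J|$.

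Let $\bar x_k:=x_k/\sqrt p$ and $\nu_k:=U^{-1/2}\bar x_k$. We use the coordinates $y:=W^{-1/2}x$, in which $\sG$ is standard normal. Under $\sP$,
\[
y=\sum_k\zeta_k\nu_k+U^{-1/2}z,\qquad\text{where}\quad \sum_k\nu_k\nu_k^T+U^{-1}=I.
\]
Thus $y$ is sub-Gaussian and satisfies a Poincar\'e inequality, both with universal constants. Its moments up to order $r-1$ are those of $\sG$. Since $n^{3/2}\ge p$,
\begin{equation}\label{gram}
|\nu_k|^2\le|\bar x_k|^2\lesssim\delta,\qquad \sum_l|\bar x_k^T\bar x_l|^m\lessapprox\delta^m\quad(3\le m\le r).
\end{equation}

Let $\partial_k$ be the derivative in $y$ along $\nu_k$. On functions of $y$, it equals the derivative in $\zeta_k$, and also the derivative in $z$ along $\bar x_k$. The Gaussian adjoint of the latter is $\partial_k^*:=\bar x_k^Tz-\bar x_k^T\nabla_z$. On polynomials in $z$ of bounded degree, $\partial_k^*$ has $L^2$ operator norm $\lesssim|\bar x_k|$. Put $Z_{k,m}:=(\partial_k^*)^m1=H_m(\bar x_k^Tz;|\bar x_k|^2)$. Then $\EE Z_{k,m}Z_{l,m}=m!\,(\bar x_k^T\bar x_l)^m$.

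\emph{The score of $\sP$.} There are bounded functions $\mu_0,\mu_1$ such that, for $\zeta\sim f_t$ and test functions $g$,
\begin{equation}\label{stein}
\EE[\zeta g(\zeta)-g'(\zeta)]=\EE[\mu_0(\zeta)g^{(r-1)}(\zeta)]=\frac{\varkappa_t}{(r-1)!}\EE g^{(r-1)}(\zeta)+\EE[\mu_1(\zeta)g^{(r)}(\zeta)].
\end{equation}
Indeed, integration by parts gives the first equality with $\mu_0=\varkappa_t(r\chi-(u\chi)'-\chi'')/(r!f_t)$, where $u$ denotes the variable. The mean of $\mu_0$ is $\varkappa_t/(r-1)!$. The second equality then holds with $\mu_1(u)=f_t(u)^{-1}\int_u^\infty(\mu_0-\EE\mu_0)f_t$, which is bounded because $f_t$ has Gaussian tails.

Let $\rho:=\nabla\log(d\sP/d\sG)$. For smooth compactly supported $g$ on $\R^n$, with expectations under $\sP$,
\begin{equation}\label{score}
\EE[\rho g]=\EE[yg-\nabla g]=\sum_k\nu_k\,\EE[\zeta_kg-\partial_kg].
\end{equation}
Insert (\ref{stein}) and integrate by parts in $z$. This gives
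\begin{equation}\label{score2}
\EE[\rho g]=\EE[\rho_0g]=\frac{\varkappa_t}{(r-1)!}\sum_k\nu_k\,\EE\,\partial_k^{r-1}g+\EE[\rho_1g],
\end{equation}
where
\[
\rho_0:=\sum_k\nu_k\mu_0(\zeta_k)Z_{k,r-1},\qquad\rho_1:=\sum_k\nu_k\mu_1(\zeta_k)Z_{k,r}.
\]
By (\ref{gram}), $\EE|\rho_0|^2\lessapprox p\delta^r$ and $\EE|\rho_1|^2\lessapprox p\delta^{r+1}$. Since $\rho=\EE[\rho_0\mid y]$, the Gaussian logarithmic Sobolev inequality proves the first claim.

Given the $\zeta_l$, the variable $\nu_k^T\rho_0$ is a Gaussian chaos. By (\ref{gram}) and Schur's test, its variance is $\lessapprox\delta^{r-1}\sum_l(\nu_k^T\nu_l)^2\le\delta^{r-1}|\nu_k|^2$. Hypercontractivity gives
\begin{equation}\label{l4}
\|\nu_k^T\rho_0\|_{L^4}\lessapprox\delta^{r/2}.
\end{equation}

\emph{The leading term of the score.} Let $Y_{k,m}:=H_m(\nu_k^Ty;|\nu_k|^2)$. Then $\|Y_{k,m}\|_{L^4}\lesssim\delta^{m/2}$ and $Y_{k,m+1}=(\nu_k^Ty)Y_{k,m}-\partial_kY_{k,m}$. By (\ref{score}) and (\ref{score2}), applied to $Y_{k,m}g$,
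\[
\EE[Y_{k,m+1}g]-\EE[Y_{k,m}\partial_kg]=\EE[(\nu_k^T\rho_0)Y_{k,m}g].
\]
Use this with $\partial_k^{r-2-m}g$ in place of $g$, sum over $m$, and integrate by parts in $z$. We obtain
\[
\EE[Y_{k,r-1}g]-\EE\,\partial_k^{r-1}g=\EE[E_kg],\qquad E_k:=\sum_{m=0}^{r-2}(\partial_k^*)^{r-2-m}\bigl[(\nu_k^T\rho_0)Y_{k,m}\bigr].
\]
By (\ref{l4}), $\|E_k\|_{L^2}\lessapprox\delta^{r-1}$. Hence $\EE|\sum_k\nu_kE_k|^2\le\sum_k\EE E_k^2\lessapprox p\delta^{2r-2}\le p\delta^{r+1}$.

Put $F^*:=(\varkappa_t/r!)\sum_kY_{k,r}$. By (\ref{score2}), $\rho-\nabla F^*$ is the conditional expectation, given $y$, of $\rho_1-\varkappa_t\sum_k\nu_kE_k/(r-1)!$. Therefore
\begin{equation}\label{s1}
\EE|\rho-\nabla F^*|^2\lessapprox p\delta^{r+1}.
\end{equation}

\emph{Comparison with the tilt.} Let $F^\circ:=\vartheta\sum_kH_r(x_k^Tx/\sqrt n;\Gamma_{kk})$. We have $x_k^Tx/\sqrt n=\omega_t^{-1}\delta^{-1/2}(W\nu_k)^Ty$ and $\vartheta\omega_t^{-r}\delta^{-r/2}=\varkappa_t/r!$. So $F^\circ$ is $F^*$ with each $\nu_k$ replaced by $W\nu_k$.

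The $r$th derivative of $F^\circ-F^*$ is the constant tensor $\varkappa_t(W^{\otimes r}-I)\sum_k\nu_k^{\otimes r}$. Its squared Euclidean norm is $\lessapprox\delta\,|\sum_k\bar x_k^{\otimes r}|^2\lessapprox p\delta^{r+1}$, by (\ref{gram}). The derivatives of orders $1,\ldots,r-1$ are polynomials of degree less than $r$ with mean zero under $\sG$, hence also under $\sP$. Applying the Poincar\'e inequality $r-1$ times gives
\begin{equation}\label{s2}
\EE|\nabla F^\circ-\nabla F^*|^2\lessapprox p\delta^{r+1}.
\end{equation}

On $[-\log p,\log p]$, the function $h-H_r(\cdot\,;\Gamma_{kk})$ is a polynomial with coefficients $\lessapprox n^{-1/2}$. The variables $x_k^Tx/\sqrt n$ are uniformly sub-Gaussian, so the cutoff has a superpolynomially small effect on their moments. Moreover, $\|\sum_kx_kx_k^T\|/n\lesssim1/\delta$. Thus, under both $\sP$ and $\sG$,
\begin{equation}\label{s3}
\EE|\nabla F-\nabla F^\circ|^2\lessapprox\frac{\vartheta^2}\delta\cdot\frac pn\lesssim\delta^{r-2}\le p\delta^{r+2}.
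\end{equation}
Similarly, $\ell:=\sup_y\|\nabla^2F(y)\|\lessapprox\vartheta/\delta\lesssim\delta$, because $r\ge4$. In particular $\ell\le1/2$, so $\sQ$ is strongly log-concave. The Bakry--\'Emery criterion gives $\KL(\sP\|\sQ)\le\EE_{\sP}|\rho-\nabla F|^2$. The second claim follows from (\ref{s1}), (\ref{s2}) and (\ref{s3}).

\emph{The normalizing constant.} From now on expectations are under $\sG$. Let $\sigma^2:=\EE|\nabla F|^2$. We first show that
\begin{equation}\label{mgf}
\bigl|\log\EE e^F-\EE F-\tfrac12\Var F\bigr|\lesssim\ell\sigma^2 .
\end{equation}
The Gaussian covariance identity states that $\operatorname{Cov}(F,g)=\EE[b^T\nabla g]$, where $b:=\int_0^\infty e^{-s}\mathcal P_s\nabla F\,ds$ and $\mathcal P_s$ is the Ornstein--Uhlenbeck semigroup. The field $b$ is $\ell$-Lipschitz, and $\EE|b|^2\le\sigma^2$. Let $\EE_s$ refer to the law proportional to $e^{sF}d\sG$, for $0\le s\le1$. Then
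\[
\frac d{ds}\log\EE e^{sF}=\EE F+s\,\EE_s[b^T\nabla F],\qquad\EE_0[b^T\nabla F]=\Var F.
\]
The tilted law is $1/2$-strongly log-concave. By its transport and logarithmic Sobolev inequalities, it is within quadratic Wasserstein distance $2\sigma$ of $\sG$. An optimal coupling gives $|\EE_s[b^T\nabla F]-\EE_0[b^T\nabla F]|\le4\ell\sigma^2+4\ell^2\sigma^2$. Integrating over $s$ proves (\ref{mgf}).

We have $\Var F^\circ=r!\,\vartheta^2\sum_{k,l}\Gamma_{kl}^r$. By the last two bounds of Lemma \ref{typical}, $|\Var F^\circ-r!\,\vartheta^2t|\lessapprox p\delta^{r+1}$. Also $\EE|\nabla F^\circ|^2=r\Var F^\circ$. So (\ref{s3}) and the Poincar\'e inequality give
\[
\sigma^2\lessapprox p\delta^r,\qquad|\Var F-\Var F^\circ|\lessapprox p\delta^{r+1}.
\]
Finally, the mean of $H_r(x_k^Tx/\sqrt n;1+\delta)$ is $\mathcal O(|\Gamma_{kk}-1-\delta|^{r/2})\lessapprox1/n$. Hence $|\EE F|\lessapprox\vartheta p/n\lesssim\delta$. Inserting these bounds in (\ref{mgf}) proves the third claim.
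\end{proof}

\subsubsection{Changing the order}

Fix a reference order $\iota$. We use the same symbols for laws and their densities.

\begin{lemma}\label{gauss}
Uniformly in $\pi$, for each $\eta>0$, we have $\EE_{\sP_\pi}\log(\sG_\pi/\sG_\iota)\le C_\eta\,p^{\eta}(p^2\delta^{r+1}+n)$.
\end{lemma}

\begin{proof}
For a given order, let $x$ be the column in position $t$, let $J_t$ be the set of its predecessors, and put $q_t:=x^TU_{J_t}^{-1}x/p$. Then $\det U_{J_{t+1}}=(1+q_t)\det U_{J_t}$. So $\sum_t\log(1+q_t)=\log\det(I+XX^T/p)$ does not depend on the order. Up to a constant, minus twice the Gaussian log-density is
\[
\sum_t\bigl[(p+t)q_t+\log\det U_{J_t}\bigr]=\sum_t\bigl[(p+t)q_t+(p-1-t)\log(1+q_t)\bigr].
\]
Subtract $(2p-1+n)\sum_t\log(1+q_t)$. Up to terms that do not depend on the order, what remains is $\Lambda:=\sum_t\Lambda_t(q_t)$, where $\Lambda_t(q)$ is
\[
(p+t)q-(p+t+n)\log(1+q)
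\]
minus its minimum. The minimum is attained at $n/(p+t)$, and the second derivative is at most $3p$ on $[0,\infty)$. Thus
\[
0\le\Lambda_t(q)\le2p\bigl(q-n/(p+t)\bigr)^2 .
\]
From here on $q_t$ and $\Lambda$ refer to the order $\iota$. Since the corresponding sum for $\pi$ is nonnegative, $\log(\sG_\pi/\sG_\iota)\le\Lambda/2$.

Let $\Lambda^\circ:=\sum_t\Lambda_t(q_t)1\{q_t\le2\delta\}$. Since $q_t\le|x|^2/p$, the first bound of Lemma \ref{typical} gives $\EE_{\sP_\pi}\Lambda\le\EE_{\sP_\pi}\Lambda^\circ+\mathcal O(1)$.

Under $\sG_\iota$, the variables $g_t:=(p+t)q_t$ are i.i.d.\ $\chi_n^2$. The $t$th term of $\Lambda^\circ$ is at most $2\delta\,(g_t-n)^2n^{-1}1\{g_t\le4n\}$. By Bernstein's inequality, $\EE_{\sG_\iota}\exp(\Lambda^\circ/(C\delta))\le2^p$ for a large constant $C$. The variational inequality for relative entropy now gives
\[
\frac{\EE_{\sP_\pi}\Lambda^\circ}{C\delta}\le\KL(\sP_\pi\|\sG_\iota)+p\le\KL(\sP_\pi\|\sG_\pi)+\tfrac12\EE_{\sP_\pi}\Lambda+p.
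\]
Since $\delta\to0$ and $\Lambda^\circ$ is bounded, the term with $\Lambda$ can be absorbed on the left. By the chain rule and Lemma \ref{column}, $\KL(\sP_\pi\|\sG_\pi)\prec p^2\delta^r$. Hence $\EE_{\sP_\pi}\Lambda\prec p^2\delta^{r+1}+n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $J_t^\pi$ be the set of the first $t$ columns in the order $\pi$. The tilts cancel in the ratio $\sQ_\pi/\sQ_\iota$, so
\[
\KL(\sP_\pi\|\sQ_\iota)=\KL(\sP_\pi\|\sQ_\pi)+\EE_{\sP_\pi}\log\frac{\sG_\pi}{\sG_\iota}+\sum_t\EE_{\sP_\pi}\bigl(L_{J_t^\iota}-L_{J_t^\pi}\bigr).
\]
By the chain rule and Lemmas \ref{column} and \ref{gauss}, this is $\prec p\,(p\delta^{r+1}+\delta)$. It is therefore $o(p)$, uniformly in $\pi$.

Let $\pi$ be uniform. If $X$ were drawn from $\sQ_\iota$, it would be independent of $\pi$. Then $\tau(\tilde\pi)$ would be the fraction of inversions of a uniform permutation. By Hoeffding's inequality for $U$-statistics, it would be at most $1/2-a$ with probability at most $\exp(-2\lfloor p/2\rfloor a^2)$. Data processing gives, for every estimator,
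\[
\PP\bigl(\tau(\tilde\pi)\le1/2-a\bigr)\le\frac{\max_\pi\KL(\sP_\pi\|\sQ_\iota)+\log2}{2\lfloor p/2\rfloor a^2}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{weights}}\label{weightsproof}

By Lemma \ref{basic}, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are $\mathcal O_{\PP}(1)$. Let $(\tilde B,\tilde\Omega)$ be the representation of $\Sigma$ in the order $\hat\pi$. Let $E$ keep the entries of $B$ on the wrongly ordered pairs and be zero elsewhere. By Theorem \ref{upper}, for some $c>0$,
\[
\|E\|_F^2\le p\,\tau(\hat\pi)\max_{k<j}\xi_{kj}^2=\mathcal O_{\PP}(p^{1-c}).
\]

Put
\[
L:=(I-B)\Omega^{-1/2},\qquad L':=(I-B+E)\Omega^{-1/2},\qquad\tilde L:=(I-\tilde B)\tilde\Omega^{-1/2}.
\]
Then $LL^T=\tilde L\tilde L^T=\Sigma^{-1}$. The matrix $Y:=\tilde L^{-1}L'$ is triangular in the order $\hat\pi$, with positive diagonal and determinant one. So $\tr Y\ge p$, by the inequality of arithmetic and geometric means. Given $B$, the noise $\epsilon_j$ is independent of the causal predecessors of $X_j$. This gives
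\[
\|Y\|_F^2=\tr(L'^T\Sigma L')=p+\sum_j(E^T\Sigma E)_{jj}/\omega_j^2 .
\]
Hence $\|Y-I\|_F^2\le K\|\Sigma\|\,\|E\|_F^2$, and so $\|\tilde L-L\|_F=\mathcal O_{\PP}(\|E\|_F)$. The matrices $I-\tilde B$ and $I-B$ arise from $\tilde L$ and $L$ by dividing each column by its diagonal entry, which is at least $\|\Sigma\|^{-1/2}$. Thus $\|\tilde B-B\|_F^2=\mathcal O_{\PP}(p^{1-c})$.

Now condition on $B$ and $\hat\pi$. The second half of the sample has $n'\ge2p$ observations. If node $j$ has the set $J$ of predecessors in $\hat\pi$, its least squares coefficients have mean squared error
\[
\frac{\tilde\omega_j^2\,\tr(\Sigma_{JJ}^{-1})}{n'-|J|-1}\lesssim\|\Sigma\|\,\|\Sigma^{-1}\|\,\frac pn .
\]
So $\|\hat B-\tilde B\|_F^2=\mathcal O_{\PP}(p^2/n)$, which proves the bound for $\hat B$.

Finally, let $\hat A:=(I-\hat B)^{-1}$. The empirical covariance matrix of the second half is $S=\hat A^T\hat\Omega\hat A$, where the residual variances in $\hat\Omega$ are at least $1/\|S^{-1}\|$. Since $n'\ge2p$, we get $\|\hat A\|^2\le\|S\|\,\|S^{-1}\|=\mathcal O_{\PP}(1)$. The identity $\hat A-A=\hat A(\hat B-B)A$ completes the proof. \qed

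\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aragam, B., Amini, A. A. and Zhou, Q. (2019). Globally optimal score-based learning of directed acyclic graphs in high-dimensions. \emph{Advances in Neural Information Processing Systems} 32.
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.
\item Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.} 2018, 588--606.
\item Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43, 177--214.
\item Entner, D. and Hoyer, P. O. (2012). Estimating a causal order among groups of variables in linear models. arXiv:1207.1977.
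\item Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. \emph{Studia Math.} 256, 241--258.
\item Gao, M., Tai, W. M. and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. \emph{Ann. Statist.} 30, 1412--1440.
\item Janzing, D., Hoyer, P. O. and Sch\"olkopf, B. (2010). Telling cause from effect based on high-dimensional observations. \emph{Proc. 27th International Conference on Machine Learning}. arXiv:0909.4386.
\item Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.} 8, 613--636.
\item Ni, Y. (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.
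\item O'Connor, L. J. and Price, A. L. (2018). Distinguishing genetic correlation from causation across 52 diseases and complex traits. \emph{Nature Genetics} 50, 1728--1734.
\item Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101, 219--228.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}. Lecture Notes in Math. 1206, 167--241. Springer.
\item Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. \emph{Stat} 7, e183.
\item Reisach, A. G., Seiler, C. and Weichwald, S. (2021). Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. \emph{Advances in Neural Information Processing Systems} 34.
\item Reisach, A. G., Tami, M., Seiler, C., Chambaz, A. and Weichwald, S. (2023). A scale-invariant sorting criterion to find a causal order in additive noise models. arXiv:2303.18211.
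\item Reisach, A. G., Chambaz, A., Blanchard, G. and Weichwald, S. (2026). A topological sorting criterion for random causal directed acyclic graphs. arXiv:2605.06288.
\item Shimizu, S., Hoyer, P. O., Hyv\"arinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.} 7, 2003--2030.
\item Uhler, C., Raskutti, G., B\"uhlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.} 41, 436--463.
\item van de Geer, S. and B\"uhlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \emph{Ann. Statist.} 41, 536--567.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge Univ. Press.
\item Wang, Y. S. and Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. \emph{Biometrika} 107, 41--59.
\item Zscheischler, J., Janzing, D. and Zhang, K. (2011). Testing whether linear equations are causal: a free probability theory approach. \emph{Proc. 27th Conference on Uncertainty in Artificial Intelligence}. arXiv:1202.3779.
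\end{list}

\end{document}
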